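# Beyond the Span: Out-of-Distribution In-Context Learning with One Softmax Head and One Convex Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon et al. proved that linear attention pre-trained on a union of task subspaces generalizes in context to their span, and no further. We ask what replaces the span for softmax attention. We study one head with an unrestricted score function, trained on the linear functions and some quadratic functions of a subspace of Gaussian inputs. The answer is a dichotomy. If some combination of the training tasks is strictly convex, the trained head generalizes to every function of that subspace with polynomial growth, including functions orthogonal to all training tasks. We compute its asymptotic test risk exactly, and show that it attains the minimax rate for twice differentiable functions. If no combination is strictly convex, the head fails on a quadratic task. In dimension $d$, a training span of dimension $d+1$ therefore suffices for minimax nonparametric regression, and we prove that no smooth family of dimension $d$ does. Adding a second head lowers the training loss and destroys the effect.

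## 1 Introduction

A transformer performs in-context learning (ICL) when it solves a new task from examples in its prompt [GTLV22]. Kwon, Xu, Yaras, Balzano and Qu [KXY+25] gave a geometric account of when this succeeds out of distribution (OOD). If the training tasks come from a union of subspaces, the optimal linear attention layer solves every task in their span. If the test subspace makes an angle $\theta$ with a single training subspace, the excess risk is proportional to $\sin^2\theta$. Their sequel [KXY+26] reaches the same conclusion for overlapping subspaces.

They also train a softmax model on three cosines, or on three Hermite polynomials, and test it inside the span of those functions. This raises a question that their tests do not reach: *is the span still the right closure of the training set when the attention weights are positive?* Both training sets have a special feature. Together with the constants, they contain a function and its square, so they are test sets for Korovkin's theorem. That theorem says that positive linear operators which approximate $1$, $x$ and $x^2$ on an interval approximate every continuous function [Kor53].

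We determine what a trained softmax head generalizes to. Its score is an arbitrary function of the query and the key, so no notion of locality is built in. Our contributions are as follows.

- **Generalization Beyond the Span.** If the training span contains the linear tasks on a subspace and one strictly convex quadratic, the head generalizes to all functions of that subspace. The $\sigma$-algebra generated by the training tasks takes the place of their span. We find the limiting test risk and the exact constant in its rate, and the rate is minimax optimal (Theorem 1).
- **Sharp Requirements on the Training Tasks.** Among quadratic families, the convex task is necessary (Theorem 3). Among all smooth families, the least dimension that yields the minimax rate on $\mathbb R^d$ is exactly $d+1$ (Theorem 4).
- **A Second Head Reverses the Conclusion.** With two or more signed heads, the trained model generalizes only to a finite-dimensional space. Above a fixed noise level, this space is the span plus the constants (Theorem 5).

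The closest earlier result is due to Collins et al. [CPM+24]. For spherical inputs and bilinear scores, they show that a head trained on all ReLU ridge functions learns Lipschitz tasks with error $O(n^{-1/(d+2)})$. The minimax guarantees for ICL that we know of [KNS24, MWS25, CPS+26] need test tasks that are covered by the training distribution. Here the training tasks span $d+1$ dimensions, and the minimax guarantee is uniform over an infinite-dimensional class.

## 2 Problem Setup

### 2.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. A function is *tame* if it is smooth and each of its derivatives grows at most polynomially. The normalized Hermite polynomials are $\psi_1(x)=x$, $\psi_2(x)=(x^2-1)/\sqrt2$, and so on. Limits are taken as $n\to\infty$ with everything else fixed. Constants $c,C>0$ do not depend on $n$, and $\tilde O$ hides powers of $\log n$.

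**ICL Setup.** A prompt for a task $f$ has independent inputs $x_1,\dots,x_n$ and a query $x$, all drawn from $\mu=\mathcal N(0,I_d)$. Its labels are $y_i=f(x_i)+\eta_i$, with independent $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. A prediction $\hat y$ has test risk $\sigma^2+\mathcal E(f)$, where
$$\mathcal E(f)=\mathbb E\,(\hat y-f(x))^2 .$$

The *training span* $\mathcal H$ is a finite-dimensional space of tame functions, and $\mathcal H_+$ is $\mathcal H$ plus the constants. Training tasks come from a distribution $\pi$ on $\mathcal H$ that is invariant under $f\mapsto-f$, has finite second moments, and has support spanning $\mathcal H$. The main example is a mixture of centered Gaussians on subspaces whose sum is $\mathcal H$. This is the exactly low-rank case of [KXY+25].

The excess training risk is $\mathcal R=\mathbb E_{f\sim\pi}\mathcal E(f)$. We write $\mathcal E(f\mid x)$ and $\mathcal R(x)$ for the risks conditional on the query. A model is *trained* if $\mathcal R$ is within $1/n$ of its infimum over the model class. This includes every global minimizer.

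### 2.2 Case Study: What Do Two Hermite Tasks Force?

Suppose that $\hat y=\sum_i a_iy_i$, with weights that depend only on the inputs and sum to one. Define
$$b(f)=\sum_i a_if(x_i)-f(x),\qquad \|b\|_\pi^2=\mathbb E_{f\sim\pi}\,b(f)^2 .$$
Then
$$\mathcal E(f)=\mathbb E\big[b(f)^2+\sigma^2|a|^2\big],\qquad \mathcal R=\mathbb E\big[\|b\|_\pi^2+\sigma^2|a|^2\big]. \tag{1}$$
For $d=1$ we have
$$\sum_i a_i(x_i-x)^2=\sqrt2\,b(\psi_2)-2x\,b(\psi_1).$$
Training on $\psi_1$ and $\psi_2$ makes the right side small. Signed weights can achieve this by cancellation. Nonnegative weights must concentrate near the query, and then they solve every smooth task.

This is Korovkin's argument. It does not say which kernel training selects, how the head treats directions that no training task uses, or whether a *trained* head fails without the quadratic task. Our theorems answer these questions.

### 2.3 Single-Layer Softmax Attention

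A *head* with measurable score function $s$ predicts
$$\hat y=\sum_{i=1}^n a_iy_i,\qquad a_i=\frac{e^{s(x,x_i)}}{\sum_j e^{s(x,x_j)}} . \tag{2}$$
This is the model of [CPM+24], with the bilinear score replaced by an arbitrary one. It covers every learned embedding of the inputs. We allow $s=-\infty$, with uniform weights if all $n$ scores are $-\infty$. This does not change the infimum of $\mathcal R$, as one sees by adding a vanishing constant to $e^s$. Appendix A treats a finite-dimensional layer whose keys also see the labels.

### 2.4 ICL with Quadratic Regression

**Training Distribution.** Let $U\in\mathbb R^{d\times D}$ have orthonormal columns. Put $u=U^\top x$ and $u_i=U^\top x_i$, and let $\varphi$ be the density of $u$. We call $\mathcal H$ a *quadratic family on $U$* if its members are polynomials of degree at most two in $u$, and $\mathcal H_+$ contains all linear functions of $u$. A member is *strictly convex* if its Hessian in $u$ is positive definite.

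For an orthonormal basis $U_k\in\mathbb R^{d\times r}$, let $\mathcal Q(U_k)$ be spanned by the coordinates of $U_k^\top x$ and by $|U_k^\top x|^2-r$. Training on the union $\mathcal Q(U_1)\cup\dots\cup\mathcal Q(U_K)$ gives a quadratic family on the sum of the $K$ input subspaces. It has a strictly convex member, whether or not the subspaces are orthogonal.

**Testing Distribution.** The test task is an arbitrary fixed function of $x$. For comparison, consider the linear attention model of [KXY+25], with a basis of $\mathcal H_+$ as its input features. As a function of the query, its prediction lies in $\mathcal H_+$. Its excess risk on $f$ is therefore at least the squared $L^2(\mu)$ distance from $f$ to $\mathcal H_+$.

## 3 Main Results

### 3.1 One Head Generalizes Beyond the Span When Trained on a Convex Task

Let
$$\omega(z)=\tfrac{\kappa}{4}\,(D+4-|z|^2)_+$$
be the Epanechnikov density on $\mathbb R^D$, where $\kappa$ is fixed by $\int\omega=1$. It has identity covariance, and hence $\int\omega^2=\kappa$. For a quadratic family, define
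$$B_u(m,M)=\mathbb E_{f\sim\pi}\Big(\nabla f(u)^\top m+\tfrac12\langle\nabla^2f,M\rangle\Big)^2 .$$
Let $(m_u,M_u)$ be the unique solution of the convex program
$$\min_{m\in\mathbb R^D,\ M\succ0}\ B_u(m,M)+\frac{\sigma^2\kappa}{\sqrt{\det M}}, \tag{3}$$
and set
$$V(u)=\frac{\sigma^2\kappa}{\sqrt{\det M_u}},\qquad Lg(u)=\nabla g(u)^\top m_u+\tfrac12\langle\nabla^2g(u),M_u\rangle .$$
Finally, let $\mathcal C_D$ be the set of $g\in C^2(\mathbb R^D)$ with $|\nabla g(0)|\le1$ and $\|\nabla^2g\|_{\rm op}\le1$ everywhere.

> **Theorem 1 (Test Risk with a Convex Task).** Let $\mathcal H$ be a quadratic family on $U$ with a strictly convex member. Every sequence of trained heads has the following properties.
>
> (i) For every measurable $f:\mathbb R^d\to\mathbb R$ of polynomial growth,
> $$\mathcal E(f)\to\mathbb E\big(f(x)-\mathbb E[f(x)\mid u]\big)^2 .$$
>
> (ii) For every tame $g$ on $\mathbb R^D$,
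> $$n^{\frac4{D+4}}\,\mathcal E(g\circ U^\top)\to\int\big[(Lg(u))^2+V(u)\big]\,\varphi(u)^{\frac D{D+4}}\,du<\infty .$$
>
> (iii) $\displaystyle\sup_{g\in\mathcal C_D}\mathcal E(g\circ U^\top)\le C\,n^{-4/(D+4)}$.

By (i), the head solves a task exactly when the task is a function of $u$. The rate in (iii) is the minimax rate over $\mathcal C_D$, even for estimators that know $U$ [Sto82].

The proof, in Appendix B.2, rests on an exact identity. It writes the training loss of any head as a fixed quantity plus three nonnegative terms. One of these is the squared distance from the attention weights to an Epanechnikov kernel with shape $M_u$. Training therefore identifies the weights themselves, which lets us evaluate them on any task.

We now return to the geometry of [KXY+25]. Let $U_s,U_{s,\perp}\in\mathbb R^{d\times r}$ be mutually orthogonal orthonormal bases, and let $U_t=U_s\cos\theta+U_{s,\perp}\sin\theta$.

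> **Corollary 2 (Dependence on the Angle).** Let $f(x)=\psi_j(e^\top x)$, where $j\ge1$ and $e$ is a unit vector in the range of $U_t$. A head trained on $\mathcal Q(U_s)\cup\mathcal Q(U_{s,\perp})$ has $\mathcal E(f)=O(n^{-2/(r+2)})$ at every angle. A head trained on $\mathcal Q(U_s)$ has
> $$\mathcal E(f)\to1-\cos^{2j}\theta .$$

*Proof.* The first claim is Theorem 1(ii) with $D=2r$. The second follows from Theorem 1(i) and the identity $\mathbb E[\psi_j(\xi\cos\theta+\xi'\sin\theta)\mid\xi]=\psi_j(\xi)\cos^j\theta$ for independent standard Gaussians $\xi,\xi'$. ∎

The case $j=1$ is the $\sin^2\theta$ law of [KXY+25, Proposition 3]. For $j\ge3$ the test task is orthogonal to $\mathcal H_+$, so linear attention does no better than predicting zero.

### 3.2 One Head Needs a Convex Task, and It Needs $d+1$ Tasks

A head can always represent a local average, and a local average has vanishing excess training risk. The next result shows that, without a convex task, training prefers something else.

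> **Theorem 3 (Test Risk Without a Convex Task).** Let $\mathcal H$ be a quadratic family on $U$ with no strictly convex member. For $f(x)=|U^\top x|^2$, every sequence of trained heads has $\liminf\mathcal E(f)>0$.

This covers purely linear training tasks. It also covers the linear tasks together with all harmonic quadratics, a family of dimension $D(D+3)/2-1$. So task diversity, measured by dimension, does not decide whether the head generalizes.

By Theorem 1, the $d+1$ tasks $x^{(1)},\dots,x^{(d)},|x|^2$ give the minimax rate on $\mathbb R^d$. No smaller family does, quadratic or not.

> **Theorem 4 (Fewer Tasks Do Not Suffice).** Let $\mathcal H$ be any space of tame functions with $\dim\mathcal H\le d$. Every sequence of trained heads has
> $$\sup_{f\in\mathcal C_d}\mathcal E(f)\ge c\,n^{-\gamma},\qquad \gamma=\frac4d\cdot\frac{2d-1}{2d+7}<\frac4{d+4}.$$

The proofs are in Appendices B.3 and B.4. Both find a direction in which attention can spread at little or no cost in training bias. Spreading averages out more noise, so a trained head cannot remain sharply localized.

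### 3.3 A Second Head Brings Back the Span

An *$H$-head model* predicts $\sum_{l=1}^Hv_l\hat y_l$. Each $\hat y_l$ is a head, and the trainable real weights $v_l$ sum to one. The case $H=1$ is (2).

> **Theorem 5 (Test Risk with Several Heads).** Let $H\ge2$, and let $\mathcal H$ be any training span. There is a constant $C_0$, depending only on $\pi$, such that every sequence of trained $H$-head models has $\mathcal R\le(\sigma^2\dim\mathcal H_++C_0)/n$. For every orthonormal system $f_1,\dots,f_J\in L^2(\mu)$ orthogonal to $\mathcal H_+$,
> $$\limsup_{n\to\infty}\ \sum_{j=1}^J\Big(1-\sqrt{\mathcal E(f_j)}\Big)_+^2\le\frac{C_0}{\sigma^2}.$$
> Hence $\{f\in L^2(\mu):\mathcal E(f)\to0\}$ is a space of dimension at most $\dim\mathcal H_++C_0/\sigma^2$. It equals $\mathcal H_+$ when $\sigma^2>C_0$.

The proof is in Appendix B.5. In the setting of Theorem 1, the second head improves the excess training risk from order $n^{-4/(D+4)}$ to order $1/n$. In exchange, the space of solved tasks becomes finite-dimensional.

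## 4 Conclusion and Related Work

For one softmax head, convexity of the training tasks decides whether generalization extends to all functions of the training subspace. Our results concern near-minimizers of the population loss, in fixed dimension, with noisy labels and with values that copy the labels. They do not cover training dynamics or deep models such as GPT-2.

**OOD Generalization of Linear Attention.** The span characterization is due to [KXY+25, KXY+26]. Goddard et al. [GSNS25] study task shifts empirically. Letey et al. [LRL+26] show that linear attention extracts only the linear Hermite component of a nonlinear task.

**Softmax Attention as a Kernel Smoother.** Collins et al. [CPM+24] show that a bilinear head learns a bandwidth, learns to project onto a shared subspace, and transfers to new Lipschitz tasks. In contrast, Chen et al. [CSWY24] find that a head trained on linear tasks with Gaussian inputs does not transfer to nonlinear tasks. Our criterion is consistent with both findings. On a sphere $|x|^2$ is constant, so the convex task comes for free, whereas with Gaussian inputs it must be supplied. The emulation of linear attention by a difference of two softmax heads, which we use in Theorem 5, is known [HPCY25].

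**Positive Operators and Optimal Kernels.** Lemma 7 below is the quantitative Korovkin argument of Shisha and Mond [SM68], written for random weights. Shashkin [Sha62] studied the least size of a test set that forces *all* positive operators to converge. Theorems 3 and 4 concern the particular operator chosen by training, so they do not follow from that theory. The extremal property of $\omega$ is classical [Epa69].

## A Additional Results

The positive result survives in the usual parameterization. Let $\Phi$ list a basis of $\mathcal H_+$, and form the tokens $\mathbf z_i=(\Phi(x_i),y_i)$ and $\mathbf z=(\Phi(x),0)$. For unconstrained square matrices $W_Q,W_K$, set
$$\hat y=\sum_i\operatorname{softmax}_i\big(\mathbf z^\top W_QW_K^\top\mathbf z_i\big)\,y_i . \tag{4}$$

> **Proposition 6 (A Standard Attention Layer).** Suppose that $\mathcal H$ consists of tame functions of $u$, and that $\mathcal H_+$ contains the linear functions of $u$ and a positive definite quadratic form in $u$. Every sequence of trained models of the form (4) has
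> $$\mathcal E(g\circ U^\top)=\tilde O(n^{-4/(D+4)})$$
> for every tame $g$. If $1\in\mathcal H$, the same holds when (4) is multiplied by a trainable scalar.

The proof is in Appendix B.6. The proposition applies to the training set $\{\psi_1,\psi_2,\psi_3\}$ of [KXY+25, Section 4.2], with noisy labels. A layer (4) trained on it learns every Hermite polynomial at rate $\tilde O(n^{-4/5})$.

## B Deferred Proofs

We take $n$ large throughout. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Outside an event of negligible probability, all inputs and noise variables have norm at most $\log n$. Whenever we discard an event of negligible probability, the variables involved have moments at most polynomial in $n$, so the error is negligible by Cauchy–Schwarz.

Since the support of $\pi$ spans $\mathcal H$, the quantity $\|\cdot\|_\pi$ is a norm on the linear functionals $\ell$ on $\mathcal H_+$ with $\ell(1)=0$. Hence
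$$|\ell(p)|\le C_p\|\ell\|_\pi\qquad(p\in\mathcal H_+). \tag{5}$$

### B.1 Supporting Results

**Lemma 7 (Transfer).** *Suppose that $\mathcal H_+$ contains the linear functions of $u$ and $q(u)=u^\top Qu$ with $Q\succ0$. Let $a_i\ge0$ sum to one. If $\|\nabla^2g\|_{\rm op}\le A$ on the convex hull of $u,u_1,\dots,u_n$, then*
$$|b(g\circ U^\top)|\le C\big(|\nabla g(u)|+A(1+|u|)\big)\|b\|_\pi .$$

*Proof.* Put $m=\sum_ia_i(u_i-u)$ and $M=\sum_ia_i(u_i-u)(u_i-u)^\top\succeq0$. The entries of $m$ are the values of $b$ on the coordinates of $u$, and $\langle Q,M\rangle=b(q)-2u^\top Qm$. By (5),
$$|m|\le C\|b\|_\pi,\qquad \operatorname{Tr}M\le C(1+|u|)\|b\|_\pi . \tag{6}$$
Taylor's theorem gives $|b(g\circ U^\top)|\le|\nabla g(u)||m|+\frac A2\operatorname{Tr}M$. ∎

**Lemma 8 (Comparison at Each Query).** *Let $\mathcal R(x)$ be the conditional risk of a trained head, and $\mathcal R'(x)$ that of any head. Then $\mathbb E(\mathcal R(x)-\mathcal R'(x))_+\le1/n$.*

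*Proof.* Use the second score on the queries where it is better, and the first score elsewhere. This is again a head, and it lowers the training risk by the stated amount. ∎

**Lemma 9 (Risk of a Kernel Head).** *Fix $x$ and a probability measure $\nu$ with density $k=d\nu/d\mu\in L^2(\mu)$. Put*
$$\beta^2=\mathbb E_\pi\Big(\int f\,d\nu-f(x)\Big)^2,\qquad G(x')^2=\mathbb E_\pi\big(f(x')-f(x)\big)^2,\qquad n_\nu=\frac n{\int k^2d\mu}.$$
*For $0<\delta\le\frac12$, the head with $s(x,\cdot)=\log k$ has conditional risk*
$$\mathcal R'(x)\le\frac1{(1-\delta)^2}\Big[\beta^2+\frac1n\int k^2(\sigma^2+G^2)\,d\mu\Big]+\Theta\,e^{-\delta^2n_\nu/4}, \tag{7}$$
*where $\Theta=\tilde O(1)$ for $|x|\le\log n$. If $x$ is bounded and $G$ is bounded on the support of $\nu$, then*
$$\mathcal R'(x)\le C(\beta^2+1/n_\nu), \tag{8}$$
*where $C$ depends on $x$ and $\nu$ only through these bounds.*

*Proof.* Let $Z=\frac1n\sum_ik(x_i)$. Chernoff's method with $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\mathbb P(Z<1-\delta)\le e^{-\delta^2n_\nu/2}$. When $Z\ge1-\delta$,
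$$\|b\|_\pi^2+\sigma^2|a|^2\le\frac1{(1-\delta)^2}\Big[\mathbb E_\pi\Big(\frac1n\sum_ik(x_i)(f(x_i)-f(x))\Big)^2+\frac{\sigma^2}{n^2}\sum_ik(x_i)^2\Big].$$
The expectation of this bracket is at most the bracket in (7).

When $Z<1-\delta$, use $\|b\|_\pi^2+\sigma^2|a|^2\le\sigma^2+\sum_ia_iG(x_i)^2$. Let $\Theta$ be the $L^2$ norm of the right side. Cauchy–Schwarz gives (7). Bounding the sum by $\max_iG(x_i)^2$ gives $\Theta=\tilde O(1)$.

The sum is also at most $\sup_{\operatorname{supp}\nu}G^2+\frac1n\sum_iG(x_i)^2$. So $\Theta=O(1)$ in the bounded case, and (8) follows with $\delta=\frac12$. ∎

**Lemma 10 (Mean Attention).** *For bounded input-dependent weights of any sign, put $k_x(x')=\sum_i\mathbb E[a_i\mid x,\,x_i=x']$ and $Tf(x)=\int k_xf\,d\mu$. Then*
$$\mathcal E(f\mid x)\ge\big(Tf(x)-f(x)\big)^2+\frac{\sigma^2}n\int k_x^2\,d\mu .$$
*For every orthonormal system $(f_j)$ in $L^2(\mu)$, we have $\sum_j(Tf_j(x))^2\le n\mathcal R(x)/\sigma^2$.*

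*Proof.* We have $\mathbb E[b(f)\mid x]=Tf(x)-f(x)$. Cauchy–Schwarz and Jensen's inequality give $\int k_x^2d\mu\le n\,\mathbb E[|a|^2\mid x]$. Now use (1) conditionally on $x$, and then Bessel's inequality. ∎

When we define $\nu$ by giving the law of $u'=U^\top x'$, the component of $x'$ orthogonal to $U$ is an independent standard Gaussian.

### B.2 Proof of Theorem 1

**Solving the Local Program.** The argument for (6) applies to the functional $f\mapsto\nabla f(u)^\top m+\frac12\langle\nabla^2f,M\rangle$, whose squared norm is $B_u(m,M)$. The objective in (3) at $(0,I)$ does not depend on $u$. On the corresponding sublevel set, therefore,
$$|m|\le C,\qquad \operatorname{Tr}M\le C(1+|u|),\qquad \det M\ge c .$$
So a minimizer exists. It is unique because $B_u$ is convex, $(\det M)^{-1/2}$ is strictly convex, and $B_u$ is strictly convex in $m$. Uniqueness and these bounds make it continuous in $u$. Also $V\le C$, and $\|M_u\|$, $\|M_u^{-1}\|$ and $1/V$ are at most polynomial in $|u|$.

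Fix $u$. Write $V=V(u)$, regard $L$ as the functional $f\mapsto Lf(u)$, and put $p=\mathbb E_\pi[(Lf)f]\in\mathcal H$. The first-order conditions for (3) are $\nabla p(u)=0$ and $\nabla^2p=\frac V2M_u^{-1}$. Hence
$$p(u')-p(u)=\frac V4(u'-u)^\top M_u^{-1}(u'-u),\qquad \|L\|_\pi^2=Lp=\frac{DV}4 . \tag{9}$$

**Discarding Rare Queries.** Put
$$\rho=n^{-4/(D+4)},\qquad h=(n\varphi(u))^{-1/(D+4)},\qquad \mathcal G=\{x:|x|\le\log n,\ \varphi(u)\ge n^{-9/10}\}.$$
For any function $P$ of polynomial growth,
$$\mathbb E[h^4P(u)]=\rho\int P\,\varphi^{D/(D+4)}\,du . \tag{10}$$
The complement of $\mathcal G$ has probability $\tilde O(n^{-9/10})$. For $|x|\le\log n$, any head has conditional risk $\tilde O(1)$ on a task of polynomial growth. So queries outside $\mathcal G$ contribute $\tilde O(n^{-9/10})=o(\rho)$ to each risk below.

From now on $x\in\mathcal G$, and all estimates are uniform in $x$. We have $\rho\le h^4\le n^{-c}$. Also $\varphi(u')/\varphi(u)=1+\tilde O(h)$ whenever $|u'-u|=\tilde O(h)$.

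**Constructing a Good Head.** Define $\nu$ by $u'=u+h^2m_u+hM_u^{1/2}z$ with $z\sim\omega$. For $f\in\mathcal H$,
$$\int f\,d\nu-f(x)=h^2Lf+\tfrac12h^4m_u^\top\nabla^2f\,m_u .$$
Thus $\beta^2=h^4DV/4+O(h^6)$. Since $n\varphi(u)h^D=h^{-4}$, a change of variables gives $\sigma^2/n_\nu=h^4V(1+\tilde O(h))$. On the support of $\nu$ we have $G=\tilde O(h)$. Apply (7) with $\delta=h$, and then Lemma 8. The trained head satisfies
$$\mathcal R(x)\le\tfrac{D+4}4Vh^4+\tilde O(h^5)+\zeta(x),\qquad \zeta\ge0,\quad \mathbb E\zeta\le1/n . \tag{11}$$

**Proving (iii).** For $g\in\mathcal C_D$, Lemma 7 and (1) give $\mathcal E(g\circ U^\top\mid x)\le C(1+|u|)^2\mathcal R(x)$ at every query. Integrate using (10) and (11). The term with $\zeta$ contributes $\tilde O(1/n)=o(\rho)$.

**An Identity for the Training Loss.** Define
$$z_i=\frac{M_u^{-1/2}(u_i-u)}h,\qquad a_i^\circ=\frac{\omega(z_i)}{n\varphi(u)h^D\sqrt{\det M_u}}=\frac{Vh^4}{4\sigma^2}(D+4-|z_i|^2)_+ ,$$
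and put $F=\sum_ia_i(|z_i|^2-D-4)_+\ge0$. By the definition of $p$ and by (9),
$$\|b\|_\pi^2=\|b-h^2L\|_\pi^2+2h^2b(p)-\tfrac D4Vh^4,$$
$$2h^2b(p)=\tfrac12Vh^4\sum_ia_i|z_i|^2=\tfrac12Vh^4(D+4+F)-2\sigma^2a^\top a^\circ .$$
Adding $\sigma^2|a|^2$ and completing the square gives
$$\|b\|_\pi^2+\sigma^2|a|^2=\tfrac{D+8}4Vh^4-\sigma^2|a^\circ|^2+h^4\Delta, \tag{12}$$
where
$$\Delta=\|h^{-2}b-L\|_\pi^2+\sigma^2h^{-4}|a-a^\circ|^2+\tfrac V2F .$$
A change of variables gives
$$\sigma^2\,\mathbb E[|a^\circ|^2\mid x]=Vh^4(1+\tilde O(h)). \tag{13}$$
Let $\bar\Delta=\mathbb E[\Delta\mid x]$. The leading terms in (11) and (12) now cancel, leaving $h^4\bar\Delta\le\tilde O(h^5)+\zeta$. Since $1/n\le n^{-1/5}\rho$ and $h^4\ge\rho$,
$$\mathbb E[h^4\bar\Delta;\mathcal G]\le n^{-c}\rho,\qquad \mathbb E[\bar\Delta;\mathcal G]\le n^{-c}. \tag{14}$$

**Identifying the Weights.** We claim that, outside an event of negligible probability,
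$$\sum_i|a_i-a_i^\circ|(1+|z_i|^2)=\tilde O(\sqrt\Delta). \tag{15}$$
Let $I=\{i:|z_i|^2\le2(D+4)\}$. Its size is binomial with mean $\tilde O(h^{-4})$, and $h^{-4}\ge n^c$. By Chernoff's bound we may assume $|I|=\tilde O(h^{-4})$. By Cauchy–Schwarz, the terms with $i\in I$ total at most $C|I|^{1/2}|a-a^\circ|=\tilde O(\sqrt\Delta)$.

For $i\notin I$ we have $a_i^\circ=0$ and $1+|z_i|^2\le4(|z_i|^2-D-4)$. These terms total at most $4F$. By definition $F=\tilde O(\Delta)$. By (9), we also have
$$F\le\sum_ia_i|z_i|^2=D+\frac4V(h^{-2}b-L)(p)\le D+\tilde O(\sqrt\Delta).$$
If $F\le2D$, the first bound gives $F^2\le2DF=\tilde O(\Delta)$. Otherwise the second gives $F\le2(F-D)=\tilde O(\sqrt\Delta)$. This proves (15).

Now let $w$ be a function on $\mathbb R^d$, and put $\bar w(u')=\mathbb E[w(x')\mid U^\top x'=u']$. Assume two bounds:

- $|w(x_i)|\le\tilde O(1)(1+|z_i|^2)$ when $|x_i|\le\log n$;
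- $\mathbb E[w(x_i)^2\mid u_i]=\tilde O(1)$ when $\omega(z_i)>0$.

Given $x$, the sum $\sum_ia_i^\circ w(x_i)$ has independent terms. Its variance is $\tilde O(h^4)$ by (13), and its mean is $\int\omega(z)\bar w(u+hM_u^{1/2}z)\,dz+\tilde O(h)$. For the two choices of $w$ below, (15) therefore yields
$$\mathbb E\Big[\Big(\sum_ia_iw(x_i)-\int\omega(z)\,\bar w(u+hM_u^{1/2}z)\,dz\Big)^2\,\Big|\,x\Big]=\tilde O(h^2+\bar\Delta). \tag{16}$$

**Proving (i).** Take $w=f$. By Lebesgue's differentiation theorem, the integral in (16) tends to $\bar f(u)$ for almost every $u$. On $\mathcal G$ it is bounded by a fixed polynomial in $|u|$. By (14) and dominated convergence, $\sum_ia_if(x_i)-\bar f(u)\to0$ in $L^2$. The noise contributes $\sigma^2\mathbb E|a|^2\le\mathcal R\to0$. Hence $\mathcal E(f)\to\mathbb E(f-\bar f)^2$.

**Proving (ii).** Put $f=g\circ U^\top$ and take
$$w(x')=h^{-2}\big(g(u')-g(u)-\nabla g(u)^\top(u'-u)\big).$$
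By Taylor's theorem, $w$ satisfies the two bounds, and the integral in (16) equals $\frac12\langle\nabla^2g(u),M_u\rangle+\tilde O(h)$. Applying (5) to $h^{-2}b-L$ and the coordinates of $u$ gives
$$\Big|h^{-2}\sum_ia_i(u_i-u)-m_u\Big|\le C\sqrt\Delta .$$
So $\mathbb E[(h^{-2}b(f)-Lg(u))^2\mid x]=\tilde O(h^2+\bar\Delta)$. Combining this with (13) and $\sigma^2|a-a^\circ|^2\le h^4\Delta$ gives
$$\mathcal E(f\mid x)=h^4\big[(Lg(u))^2+V\big]+\tilde O\big(h^4(h+\bar\Delta^{1/2}+\bar\Delta)\big).$$
By (10), (14) and Cauchy–Schwarz, the error term integrates over $\mathcal G$ to $o(\rho)$. The main term gives the stated limit by (10) and dominated convergence. ∎

### B.3 Proof of Theorem 3

The Hessians of the members of $\mathcal H$ form a subspace that misses the open cone of positive definite matrices. By separation, some $M_0\succeq0$ with $\operatorname{Tr}M_0=1$ is orthogonal to all of them.

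**Bounding the Loss from Below.** For the trained head, $k_x\,d\mu$ is a probability measure. Let $\varrho$ be the Lebesgue density of $u'$ under it, and put
$$m=\int(u'-u)\varrho,\qquad M=\int(u'-u)(u'-u)^\top\varrho\succ0 .$$
Since $\varphi\le1$, Jensen's inequality gives $\int k_x^2d\mu\ge\int\varrho^2$. The density $\tilde\varrho$ of $z=M^{-1/2}(u'-u)$ has $\int|z|^2\tilde\varrho=D$, so
$$\int\tilde\varrho^2\ge2\int\tilde\varrho\,\omega-\kappa\ge\tfrac\kappa2(D+4-D)-\kappa=\kappa .$$
Lemma 10 now gives
$$\mathcal R(x)\ge B_u(m,M)+\frac{\sigma^2\kappa}{n\sqrt{\det M}} . \tag{17}$$

**Improving a Localized Head.** For $\lambda\in(0,1]$, let $A=\{x:|x|\le1,\ \operatorname{Tr}M\le\lambda\}$. For $x\in A$ and $\alpha\in(0,\frac12]$, define $\nu$ by
$$u'=u+\alpha m+\Sigma^{1/2}z,\qquad z\sim\omega,\qquad \Sigma=\alpha M+M_0-\alpha^2mm^\top .$$
Since $mm^\top\preceq M$, we have $\Sigma\succeq\frac\alpha2M+M_0$. Since $\operatorname{Tr}(M^{-1}M_0)\ge1/\lambda$, it follows that
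$$\det\Sigma\ge(\alpha/2)^D\,\lambda^{-1}\det M .$$
By the choice of $M_0$,
$$\beta^2=B_u(\alpha m,\alpha M+M_0)=\alpha^2B_u(m,M).$$
The variable $u'$ stays in a fixed ball, so $1/n_\nu\le C/(n\sqrt{\det\Sigma})$ and (8) applies. With (17), we obtain
$$\mathcal R'(x)\le C\big(\alpha^2+\alpha^{-D/2}\lambda^{1/2}\big)\mathcal R(x),$$
where $C$ does not depend on $\alpha$ or $\lambda$.

Fix $\alpha$ with $C\alpha^2\le\frac14$. For all small $\lambda$ we then have $\mathcal R'(x)\le\mathcal R(x)/2$ on $A$. Lemma 8 gives $\mathbb E[\mathcal R(x);A]\le2/n$. But (17) gives $\mathcal R(x)\ge\sigma^2\kappa/(n\lambda^{D/2})$ on $A$, so
$$\mu(A)\le\frac{2\lambda^{D/2}}{\sigma^2\kappa}.$$
Fix $\lambda$ so small that this is at most half the measure of the unit ball. Then $\mathbb E[(\operatorname{Tr}M)^2;|x|\le1]\ge c$, uniformly in $n$.

**Evaluating the Test Risk.** For $f=|u|^2$ we have $Tf(x)-f(x)=2u^\top m+\operatorname{Tr}M$. By (5) and (17), $|m|^2\le C\mathcal R(x)$. Moreover $\mathbb E[\mathcal R(x);|x|\le1]\to0$, by Lemma 8 and (8) with $u'=u+n^{-1/(D+4)}z$. Lemma 10 gives $\liminf\mathcal E(f)\ge c$. ∎

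### B.4 Proof of Theorem 4

**Finding a Direction of Small Bias.** Consider the pairs $(p,x)$ in which $p$ lies on the unit sphere of $\mathcal H_+/\mathbb R$ and $x$ is a nondegenerate critical point of $p$. By the implicit function theorem, they form a smooth manifold of dimension at most $d-1$. Its projection to $\mathbb R^d$ is a null set.

For every $x$ outside this set, the space $\{\nabla^2p(x):p\in\mathcal H,\ \nabla p(x)=0\}$ contains no positive definite matrix. So it is orthogonal to some $M\succeq0$ of trace one. The functional $p\mapsto\langle\nabla^2p(x),M\rangle$ then factors through $\nabla p(x)$. Hence there is $m\in\mathbb R^d$ with
$$\nabla p(x)^\top m+\tfrac12\langle\nabla^2p(x),M\rangle=0\qquad\text{for all }p\in\mathcal H. \tag{18}$$
The set of such triples $(x,m,M)$ is closed. For some $R$, its compact part with $|x|,|m|\le R$ projects onto a compact set $A$ with $\mu(A)>0$. For $x\in A$, select the lexicographically least such pair $(m,M)$. This selection is measurable.

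**Bounding the Training Loss.** For $x\in A$, let $\nu$ be the law of $x+\xi$, where
$$\xi=hm+(hM+h^2I)^{1/2}z$$
and $z$ has the $d$-dimensional density $\omega$. Then $\mathbb E\xi=hm$ and $\mathbb E\xi\xi^\top=hM+O(h^2)$. The third moments of $\xi$ are $O(h^2)$ because $z$ is symmetric, and $|\xi|^4=O(h^2)$. Taylor's theorem and (18) give $\beta=O(h^2)$.

Since $M$ has an eigenvalue at least $1/d$, we have $\det(hM+h^2I)\ge h^{2d-1}/d$. So $1/n_\nu\le C/(nh^{d-1/2})$. Take $h=n^{-2/(2d+7)}$. By (8) and Lemma 8,
$$n\,\mathbb E[\mathcal R(x);A]\le C\,n^{(2d-1)/(2d+7)} . \tag{19}$$

**Constructing a Hard Task.** Fix a smooth $\chi\ne0$ supported in $(0,1)^d$, with gradient and Hessian of norm at most one. For $\ell\le1$ and $j\in\mathbb Z^d$, let $f_j(x)=\ell^2\chi(x/\ell-j-\tau)$. Averaging over $\tau\in[0,1]^d$ shows that some shift has $\mathbb E[\sum_jf_j^2;A]\ge c\ell^4$.

Keep the finitely many $f_j$ whose supports meet $A$. They are orthogonal, with squared norms at most $C\ell^{d+4}$. Every sum $f=\sum_j\pm f_j$ lies in $\mathcal C_d$. Averaging over independent signs and using both parts of Lemma 10,
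$$\mathbb E_\pm\mathcal E(f)\ge\mathbb E\Big[\sum_j(Tf_j-f_j)^2;A\Big]\ge\tfrac c2\ell^4-C\ell^{d+4}\,n\,\mathbb E[\mathcal R(x);A].$$
Take $\ell^d=c'n^{-(2d-1)/(2d+7)}$ with $c'$ small. By (19), the right side is at least $c\ell^4/4$, which has order $n^{-\gamma}$. Finally, $\gamma<4/(d+4)$ because $(2d-1)(d+4)<d(2d+7)$. ∎

### B.5 Proof of Theorem 5

**Bounding the Training Loss.** Let $e_0=1,e_1,\dots,e_N$ be an orthonormal basis of $\mathcal H_+$ in $L^2(\mu)$. Put $k_i=\sum_{j\ge1}e_j(x)e_j(x_i)$ and $\bar k=\frac1n\sum_ik_i$. Give one head the scores $k_i/v$ and weight $v+1$. Give a second head zero scores and weight $-v$. As $v\to\infty$, the combined weights converge to
$$a_i=\frac{1+k_i-\bar k}n .$$
They are bounded by $1+2\max_i|k_i|$, so the risks converge as well.

For the limiting weights, $\mathbb E|a|^2\le(N+1)/n$. For $f\in\mathcal H$,
$$b(f)=\Big[\frac1n\sum_i(1+k_i)f(x_i)-f(x)\Big]-\bar k\cdot\frac1n\sum_if(x_i).$$
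Given $x$, the bracket and $\bar k$ are both averages of independent centered variables. So the bracket has second moment $O(\|f\|^2/n)$, and $\mathbb E\bar k^4=O(n^{-2})$. By Cauchy–Schwarz, $\mathbb E\|b\|_\pi^2\le C/n$, with $C$ depending only on $\pi$. The bound on $\mathcal R$ follows with $C_0=C+1$.

**Bounding the Test Risk.** For a trained model, integrating Lemma 10 over $x$ gives
$$\sum_{j=0}^N\|Te_j\|^2+\sum_{j=1}^J\|Tf_j\|^2\le\frac{n\mathcal R}{\sigma^2}\le N+1+\frac{C_0}{\sigma^2},$$
with norms in $L^2(\mu)$. By (5), $\|Te_j-e_j\|^2\le C\mathcal R\to0$, so the first sum tends to $N+1$. Also $\|Tf_j\|\ge1-\sqrt{\mathcal E(f_j)}$. This proves the displayed inequality.

By (1) and (5), the tasks with $\mathcal E(f)\to0$ form a linear space containing $\mathcal H_+$. Applying the inequality to orthonormal systems in this space gives the last two claims. ∎

### B.6 Proof of Proposition 6

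**Bounding the Training Loss.** Let $u^\top Qu\in\mathcal H_+$ with $Q\succ0$. Put $h=n^{-1/(D+4)}$ and $\rho=h^4$. The score $-(u'-u)^\top Q(u'-u)/(2h^2)$ is bilinear in $\Phi(x)$ and $\Phi(x')$, so (4) can represent it.

Under the corresponding $\nu$, the variable $u'$ is Gaussian with covariance $\Sigma=(Q/h^2+I)^{-1}$ and mean $u-\Sigma u$. For $|x|\le\log n$ this gives $\beta=\tilde O(h^2)$ and $\int G^2d\nu=\tilde O(1)$. Restricting the normalizing integral of $k$ to $|u'-u|\le h$ gives $\sup k\le C/(h^D\varphi(u))$. Hence $n_\nu\ge c\,\varphi(u)/\rho$.

Where $\varphi(u)\ge\rho\log^2n$, inequality (7) with $\delta=\frac12$ gives $\mathcal R'(x)=\tilde O(\rho/\varphi(u))$. This set of $u$ has Lebesgue volume $\tilde O(1)$, and its complement has probability $\tilde O(\rho)$. So every trained model has $\mathcal R=\tilde O(\rho)$.

**Removing the Labels from the Scores.** The scores in (4) have the form $s(x,x_i)+\tau y_i$, where $\tau$ depends only on $x$. Let $a$ be the weights of the head with score $s$, and put
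$$Y(t)=\frac{\sum_ia_ie^{ty_i}y_i}{\sum_ia_ie^{ty_i}} .$$
The prediction is $Y(\tau)$. The function $Y$ is nondecreasing, since $Y'(t)$ is the variance of the labels under the tilted weights.

Condition on the inputs, and let $R=\mathbb E(Y(\tau)-f(x))^2$ be the conditional training risk. The symmetry $(f,\eta)\mapsto(-f,-\eta)$ shows that $Y(-\tau)$ has the same risk. As $Y(0)$ lies between $Y(-\tau)$ and $Y(\tau)$,
$$\|b\|_\pi^2+\sigma^2|a|^2\le2R,\qquad \mathbb E\big(Y(\tau)-Y(-\tau)\big)^2\le4R . \tag{20}$$

Assume that the inputs have norm at most $\log n$. Let $\mathcal F$ be the event that $\|f\|\le C_1$ and $\max_i|\eta_i|\le\log n$, with $C_1$ chosen so that $\mathbb P(\mathcal F)\ge\frac12$. On $\mathcal F$ the labels are bounded by some $S=\tilde O(1)$ with $S\ge1$.

Put $\tau'=\min(|\tau|,1/S)$. On $\mathcal F$ and for $|t|\le\tau'$, the tilted weights are at least $e^{-2}a_i$, so
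$$Y'(t)\ge e^{-4}\sum_{i<j}a_ia_j(y_i-y_j)^2 .$$
Since $\mathbb E[(y_i-y_j)^2\mid\mathcal F]\ge\sigma^2$,
$$\mathbb E\big[|Y(\tau)-Y(-\tau)|\,\big|\,\mathcal F\big]\ge e^{-4}\sigma^2\tau'(1-|a|^2).$$
If $|a|^2\le\frac12$, the second bound in (20) gives $\tau'^2\le CR$. Otherwise the first bound gives $R\ge\sigma^2/4$, and again $\tau'^2\le CR$.

**Bounding the Test Risk.** On a test prompt we may assume that the labels are bounded by $S'=\tilde O(1)$. Then
$$|Y(\tau)-Y(0)|\le\min(|\tau|S'^2,\,2S')=\tilde O(\tau')=\tilde O(\sqrt R).$$
By Lemma 7 and (20), $Y(0)$ has conditional excess test risk $\tilde O(R)$. Thus every model of the form (4) has $\mathcal E(g\circ U^\top)=\tilde O(\mathcal R)$, up to a negligible term. This proves the first claim.

**Adding a Trainable Scalar.** Suppose that $1\in\mathcal H$ and the prediction is $vY(\tau)$. A trained model still has $\mathcal R=\tilde O(\rho)$. The symmetry argument shows that $vY(0)$ has training risk at most $2\mathcal R$. Its bias on the constant task is $v-1$, and $\|\cdot\|_\pi$ is a norm on the dual of $\mathcal H$, so $(v-1)^2\le C\mathcal R$.

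It follows that $Y(\tau)$ has training risk $O(\mathcal R)$, and hence excess test risk $\tilde O(\rho)$. Multiplying by $v=1+O(\sqrt{\mathcal R})$ preserves this bound. ∎
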